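\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\def\qed{$\ \ \Box$\medskip}
\newcommand{\pf}{\noindent{\bf Proof}. }
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\TT}{{\mathbb T}}

\newtheorem{Th}{Theorem}[section]
\newtheorem{theorem}[Th]{Theorem}
\newtheorem{proposition}[Th]{Proposition}
\newtheorem{lemma}[Th]{Lemma}
\newtheorem{definition}[Th]{Definition}
\newtheorem{remark}[Th]{Remark}

\begin{document}
\title{The logic of quantum maximum entropy inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that minimizing Umegaki's relative entropy is the only method of updating finite dimensional quantum states on expectation values, without enlarging their support, which obeys four structural rules: identity, cut, symmetry and weakening. The observables need not commute with each other or with the prior, and neither continuity nor a variational principle is assumed. The same argument shows that on faithful states every nonnegative, unitarily invariant, additive and superadditive function of two states which vanishes on the diagonal is a multiple of the relative entropy.
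\end{abstract}

\section{Introduction}

Suppose we believe that a quantum system is in the state $\gamma$, and we are then told the average $E$ of an observable $X$. Many states have this average, and one of them has to replace $\gamma$. If the system is a die, there is a customary answer: multiply the old probabilities by $e^{\lambda X}$, normalize, and adjust $\lambda$ until the average comes out right. But suppose it is a spin which we believed to lean in one direction, and $X$ is its component in another. Then
\[e^{\log\gamma+\lambda X},\qquad e^{\lambda X/2}\,\gamma\,e^{\lambda X/2},\qquad \gamma^{1/2}e^{\lambda X}\gamma^{1/2}\]
are three different recipes, and each reduces to the customary one for a die. The first minimizes Umegaki's relative entropy, and when $\gamma$ is uniform it gives the \emph{maximum entropy state} of Jaynes~\cite{jaynes}. Is there a reason to prefer it which does not begin by choosing an entropy?

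For classical states, reasons of this kind were given by Shore and Johnson~\cite{sj}, Paris and Vencovsk\'a~\cite{pv} and Csisz\'ar~\cite{csiszar}; see \cite{uffink,jk} for the debate over the independence axiom in~\cite{sj}. These arguments use regularity assumptions, and they use a locality axiom which splits the outcomes into disjoint sets. Noncommuting observables have no common set of outcomes, and for them the maximum entropy state is not even continuous in the data~\cite{wk}. The quantum results we know of start from a numerical function. Vanslette~\cite{vanslette} assumes that the new state optimizes a functional and imposes design criteria on its derivative. Wilming, Gallego and Eisert~\cite{wge}, building on Matsumoto~\cite{matsumoto}, characterize the relative entropy by continuity, the data processing inequality, additivity and superadditivity. Gour~\cite{gour} has recently characterized it by another monotonicity principle.

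At the end of~\cite{martin}, Martin asks whether maximum entropy inference can be extracted from a logic, one whose sequents lead from partial information to a state. In this paper we show that for finite dimensional quantum systems it can. Write $\gamma,K\rightarrow\rho$ to mean that on learning that the state lies in the set $K$, defined by finitely many averages, we replace $\gamma$ by $\rho\in K$. The rules are
\[\frac{\gamma\in K}{\gamma,K\rightarrow\gamma}\ \ \mbox{(identity)}\qquad\qquad
\frac{\gamma,K\rightarrow\rho\quad\ \rho,L\rightarrow\tau\quad\ L\subseteq K}{\gamma,L\rightarrow\tau}\ \ \mbox{(cut)}\]
\[\frac{\gamma,K\rightarrow\rho}{U\gamma U^*,\,UKU^*\rightarrow U\rho U^*}\ \ \mbox{(symmetry)}\qquad
\frac{\gamma,K\rightarrow\rho}{\gamma\otimes\delta,\,K*\Omega\rightarrow\rho\otimes\delta}\ \ \mbox{(weakening)}\]
Here $U$ is unitary, and $K*\Omega$ says $K$ about the first system and nothing about the second. We consider methods which apply in all finite dimensions, give one answer to each problem, and do not enlarge the support of the prior. We prove:
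\begin{enumerate}
\item[(i)] Exactly one method obeys the four rules, the minimization of relative entropy (Theorem~\ref{logic}).
\item[(ii)] A weaker list of axioms, in the spirit of Shore and Johnson, already forces this answer when the prior is faithful and commutes with the support of $K$, in particular when $K$ contains a faithful state (Theorem~\ref{main}). For uniform priors, three axioms force the maximum entropy state for every $K$ (Theorem~\ref{maxent}). In general the condition on the support cannot be dropped: the weaker axioms also permit L\"uders conditioning (Proposition~\ref{luders}).
\item[(iii)] On faithful states, the characterization in~\cite{wge} holds without continuity, and with data processing replaced by unitary invariance, nonnegativity and vanishing on the diagonal (Theorem~\ref{function}).
\end{enumerate}

The idea is that a method which has chosen $\rho$ cannot tolerate a mirror image of $\rho$ that fits the same data, for it would have no way to decide between the two. Applied to many systems at once, this observation produces a linear inequality resembling the second law of thermodynamics. The difficulty is that a mirror has to preserve the prior. In physical terms it has to conserve the energy $-\log\gamma$, and such operations cannot create coherence between energy levels, even with the help of a single catalyst~\cite{lm,ms}. We get around this with a fixed finite collection of qubits, which serve as coins, batteries and clocks. Because the collection is finite, a separating hyperplane does the work usually done by a continuity axiom.

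\section{The nearest state}

All Hilbert spaces are complex and finite dimensional. The \emph{states} $\Omega=\Omega(\HH)$ are the positive operators on $\HH$ of trace one. A state is \emph{faithful} if it is invertible and \emph{uniform} if it is scalar. We write $\tau\ll\gamma$ when the support of $\tau$ lies in that of $\gamma$. The \emph{relative entropy} is
\[D(\tau\|\gamma)=\tr\tau(\log\tau-\log\gamma)\]
for $\tau\ll\gamma$, with logarithms taken on supports, and is $\infty$ otherwise. It is nonnegative, zero only for $\tau=\gamma$, and jointly lower semicontinuous; on $\{\tau:\tau\ll\gamma\}$ it is continuous and strictly convex in $\tau$~\cite{op}. For uniform $\gamma$ it is a constant minus the von Neumann entropy of $\tau$. The Pauli matrices are $\sigma_x,\sigma_y,\sigma_z$.

\begin{definition}\em A \emph{description} is a nonempty set of the form
\[K=\{\tau\in\Omega(\HH):\tr\tau X_i=E_i\ \mbox{ for }1\leq i\leq r\}\]
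with $r\geq 0$ and the $X_i$ self-adjoint. A \emph{problem} is a pair $(K,\gamma)$, where $K$ is a description and $\gamma\in\Omega(\HH)$ is a state, called the \emph{prior}, such that $\tau\ll\gamma$ for some $\tau\in K$.
\end{definition}

Thus the descriptions are the nonempty intersections of $\Omega$ with real affine spaces. The \emph{support} $P_K$ of $K$ is the projection onto the sum of the supports of its members. By convexity, some member of $K$ has exactly this support.

For a problem $(K,\gamma)$, compactness and strict convexity give a unique state $M(K,\gamma)$ which minimizes $D(\cdot\|\gamma)$ on $K$. The following property of it is well known.

\begin{lemma}\label{pyth}
Let $\rho=M(K,\gamma)$. If $\tau\in K$ and $\tau\ll\gamma$, then $\tau\ll\rho$ and
\[D(\tau\|\gamma)=D(\tau\|\rho)+D(\rho\|\gamma).\]
\end{lemma}
\pf Put $\rho_t=(1-t)\rho+t\tau$. For $0<t<1$, expanding the definition gives
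\[(1-t)D(\rho\|\gamma)+tD(\tau\|\gamma)=D(\rho_t\|\gamma)+(1-t)D(\rho\|\rho_t)+tD(\tau\|\rho_t).\]
Since $D(\rho_t\|\gamma)\geq D(\rho\|\gamma)$, we get $D(\tau\|\rho_t)\leq D(\tau\|\gamma)$. By lower semicontinuity $D(\tau\|\rho)<\infty$, so $\tau\ll\rho$. Then $\rho_t\in K$ for small $t$ of either sign, and the derivative of $D(\rho_t\|\gamma)$ vanishes at $t=0$:
\[\tr(\tau-\rho)(\log\rho-\log\gamma)=0.\]
This is the stated identity. \qed

\section{Rules of inference}

For descriptions $K$ on $\HH$ and $L$ on $\HH'$, let $K*L$ be the set of states on $\HH\otimes\HH'$ whose marginals lie in $K$ and $L$. This is a description, and it imposes no condition on correlations.

\begin{definition}\em A \emph{method} $N$ assigns to every problem $(K,\gamma)$, in every dimension, a state $N(K,\gamma)\in K$ with $N(K,\gamma)\ll\gamma$. The \emph{structural rules} are:
\begin{itemize}
\item \emph{Identity.} If $\gamma\in K$, then $N(K,\gamma)=\gamma$.
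\item \emph{Cut.} If $\rho=N(K,\gamma)$, $L\subseteq K$ and $(L,\rho)$ is a problem, then $N(L,\gamma)=N(L,\rho)$.
\item \emph{Symmetry.} $N(UKU^*,U\gamma U^*)=UN(K,\gamma)U^*$ for every unitary $U:\HH\rightarrow\HH'$.
\item \emph{Weakening.} $N(K*\Omega(\HH'),\gamma\otimes\delta)=N(K,\gamma)\otimes\delta$ for every $\delta\in\Omega(\HH')$.
\end{itemize}
\end{definition}

Cut says that it makes no difference if we hear part of the news before hearing all of it; it is the transitivity of~\cite{csiszar}. Weakening says that a bystander which starts out independent of the system, and about which we learn nothing, stays as it was.

We also need three other properties.
\begin{itemize}
\item \emph{Vacuity.} $N(\Omega,\gamma)=\gamma$.
\item \emph{Obstinacy.} If $N(K,\gamma)\in L\subseteq K$, then $N(L,\gamma)=N(K,\gamma)$.
\item \emph{Independence.} $N(K*L,\gamma\otimes\delta)=N(K,\gamma)\otimes N(L,\delta)$.
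\end{itemize}
Obstinacy comes from~\cite{pv}. It holds for any method which selects the unique minimizer of a function of $\rho$ and $\gamma$, however irregular. Independence is the quantum form of the system independence of~\cite{sj}, in its strong reading.

\begin{lemma}\label{sound}
$M$ is a method which obeys the structural rules. Any method which obeys them satisfies vacuity, obstinacy and independence.
\end{lemma}
\pf Identity and symmetry are clear for $M$. Cut follows from Lemma~\ref{pyth}, since $D(\cdot\|\gamma)$ and $D(\cdot\|\rho)$ are finite on the same part of $K$ and differ there by a constant. For a state $\xi$ with marginals $\xi_1,\xi_2$,
\[D(\xi\|\gamma\otimes\delta)=D(\xi\|\xi_1\otimes\xi_2)+D(\xi_1\|\gamma)+D(\xi_2\|\delta),\]
which gives weakening.

Now let $N$ obey the rules. Vacuity is a case of identity. If $\rho=N(K,\gamma)\in L\subseteq K$, then $N(L,\gamma)=N(L,\rho)=\rho$, which is obstinacy. For independence, let $\rho=N(K,\gamma)$ and $\tau=N(L,\delta)$. Since $K*L\subseteq K*\Omega$ and $\rho\otimes\tau\ll\rho\otimes\delta$, weakening and cut give
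\[N(K*L,\gamma\otimes\delta)=N(K*L,\rho\otimes\delta).\]
By symmetry and weakening, $N(\Omega*L,\rho\otimes\delta)=\rho\otimes\tau$. This state lies in $K*L$, so by obstinacy it equals the right hand side above. \qed

\begin{remark}\em We could not add continuity in the averages to the list even if we wanted to. Following~\cite{wk}, take the uniform prior on $\CC^2\oplus\CC$ and give $\sigma_x\oplus 1$ and $\sigma_y\oplus 0$ the averages $\cos t$ and $\sin t$. For $0<t<2\pi$ the description is a single pure state. For $t=0$ it consists of all states on a two dimensional subspace, so a symmetric method must select a state of rank two.
\end{remark}

\section{Coins, batteries and clocks}

No method of inference appears in this section. Fix a space $\HH_0$, a faithful state $\gamma_0$ and an arbitrary state $\rho_0$ on it. Write
\[\gamma_0\ \propto\ \exp\Big(-\sum_{j=1}^d\omega_jQ_{0,j}\Big),\]
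where the $Q_{0,j}$ are the spectral projections of $\gamma_0$ other than the one for its largest eigenvalue. If $\gamma_0$ is uniform, then $d=0$.

We define a \emph{kit} of $3d+2$ \emph{parts}. Each part $a$ has a Hilbert space, a state $\rho_a$, commuting projections $Q_{a,1},\ldots,Q_{a,d}$ called its \emph{charges}, and the prior $\gamma_a\propto\exp(-\sum_j\omega_jQ_{a,j})$. The parts are:
\begin{itemize}
\item The \emph{system} $a=0$, just described.
\item The \emph{coin}, a qubit in the state $\diag(2/3,1/3)$ whose charges are zero.
\item For each $j$, three qubits whose $j$th charge is $|1\rangle\langle 1|$ and whose other charges are zero: a \emph{battery} in the uniform state, a \emph{clock} in the state $(2+\sigma_x)/4$, and a \emph{bath} whose state is its prior.
\end{itemize}
All the $\rho_a$ are faithful, except possibly $\rho_0$.

An \emph{assembly} $A$ is a finite tensor product of copies of parts. Its state $\rho_A$ and prior $\gamma_A$ are the products of those of its factors, and its $j$th charge is the sum of theirs. A unitary on $A$ is \emph{conservative} if it commutes with the $d$ charges of $A$, in which case it also commutes with $\gamma_A$. A \emph{reflection} is a self-adjoint unitary.

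Given a self-adjoint operator $G_a$ on each part, let $G_A$ be their sum over the factors of $A$. For a unitary $U$ on $A$, put
\[W_G(U)=\tr G_A(U\rho_AU^*-\rho_A).\]
Throughout this section we assume that
\begin{equation}\label{hyp}
W_G(R)\geq 0\ \mbox{ for every conservative reflection $R$ on every assembly.}
\end{equation}
We will remove the restrictions on $R$ one at a time. Coins remove the need for a reflection.

\begin{lemma}\label{coins}
$W_G(U)\geq 0$ for every conservative unitary $U$ on every assembly $A$.
\end{lemma}
\pf Let $C$ consist of $n$ coins, with $n$ odd. Let $\Pi$ project onto the basis vectors with a majority of zeros, and let $T=\sigma_x^{\otimes n}$, so that $T\Pi T=1-\Pi$. Then
\[R=U^{\otimes m}\otimes T\Pi+(U^*)^{\otimes m}\otimes\Pi T\]
is a conservative reflection on $A^{\otimes m}\otimes C$. Apply it and trace out $C$. The cross terms vanish because $(T\Pi)^2=0$, so each copy of $A$ is left in the state
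\[q_nU\rho_AU^*+(1-q_n)U^*\rho_AU,\qquad q_n=\tr\Pi\rho_C.\]
By (\ref{hyp}),
\[0\leq m\big(q_nW_G(U)+(1-q_n)W_G(U^*)\big)+2\|G_C\|.\]
Divide by $m$ and let $m\rightarrow\infty$. Then let $n\rightarrow\infty$, so that $q_n\rightarrow 1$. \qed

Let $\kappa_j=\langle 1|G_b|1\rangle-\langle 0|G_b|0\rangle$, where $b$ is the $j$th battery, and for every part set
\[F_a=G_a-\sum_{j=1}^d\kappa_jQ_{a,j}.\]
For conservative $U$ we have $W_F(U)=W_G(U)\geq 0$. For a battery $b$ the diagonal entries of $F_b$ are equal, so $F_b+\sigma_zF_b\sigma_z$ is scalar.

If $Y$ is an operator on an assembly with charges $Q=(Q_1,\ldots,Q_d)$, and $\theta$ lies in the torus $\TT^d$, write
\[Y[\theta]=e^{i\theta\cdot Q}\,Y\,e^{-i\theta\cdot Q}.\]
Integrals over $\TT^d$ use the uniform probability measure. Batteries allow us to apply any unitary, though at a random phase.

\begin{lemma}\label{batteries}
$\int W_F(Y[\theta])\,d\theta\geq 0$ for every unitary $Y$ on every assembly $A$.
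\end{lemma}
\pf For $d=0$ this is Lemma~\ref{coins}, so let $d\geq 1$. Let $\Lambda\subseteq\ZZ^d$ be the joint spectrum of the charges of $A$, with spectral projections $\Pi_q$, and put $\Pi_q=0$ for $q\notin\Lambda$. For $w\in\Lambda-\Lambda$ let $Y_w=\sum_q\Pi_{q+w}Y\Pi_q$. Then $Y[\theta]=\sum_we^{i\theta\cdot w}Y_w$, so
\begin{equation}\label{twirl}
\int Y[\theta]\,\rho_A\,Y[\theta]^*\,d\theta=\sum_wY_w\,\rho_A\,Y_w^*.
\end{equation}

Let $B$ consist of $n$ batteries of each kind. Its subspace of charge $k\in\ZZ^d$ has dimension $h(k)=\prod_j\binom{n}{k_j}$, which is zero outside $\{0,\ldots,n\}^d$. Choose an orthonormal basis $|k,l\rangle$, $1\leq l\leq h(k)$, for each of these subspaces. Whenever $e\in\ZZ^d$ and $1\leq l\leq h(e-q)$ for all $q\in\Lambda$, define an isometry from $A$ into $A\otimes B$ by
\[J_{e,l}\,\psi=\sum_{q\in\Lambda}\Pi_q\psi\otimes|e-q,l\rangle.\]
The ranges of these isometries are mutually orthogonal, and that of $J_{e,l}$ has total charge $e$. Let $\widetilde{Y}$ act as $J_{e,l}YJ_{e,l}^*$ on each range and as the identity on the orthogonal complement of them all. It is a conservative unitary.

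Call $|k,l\rangle$ \emph{good} if $l\leq h(k+w)$ for all $w\in\Lambda-\Lambda$. In that case $\Pi_q\psi\otimes|k,l\rangle=J_{k+q,l}\Pi_q\psi$ for every $q\in\Lambda$, and so
\[\widetilde{Y}(\psi\otimes|k,l\rangle)=\sum_wY_w\psi\otimes|k-w,l\rangle.\]
Thus if $B$ starts in a good vector, $A$ ends in the state (\ref{twirl}). The proportion of basis vectors which are not good is at most
\[\sum_{w\in\Lambda-\Lambda}2^{-nd}\sum_k|h(k)-h(k+w)|.\]
For a coordinate unit vector $w$, the term indexed by $w$ equals $2^{1-n}\binom{n}{\lfloor n/2\rfloor}$, by the unimodality of binomial coefficients. By the triangle inequality, every term tends to zero as $n\rightarrow\infty$. Since $\rho_B$ is the uniform mixture of the basis vectors, the state in which $\widetilde{Y}$ leaves $A$ converges to (\ref{twirl}).

Finally, $\widetilde{Y}'=(1\otimes\sigma_z^{\otimes nd})\widetilde{Y}$ is also conservative, and it leaves $A$ in the same state as $\widetilde{Y}$ does. In the inequality
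\[\tfrac12\big(W_F(\widetilde{Y})+W_F(\widetilde{Y}')\big)\geq 0\]
the batteries contribute exactly zero, because $F_b+\sigma_zF_b\sigma_z$ is scalar. Let $n\rightarrow\infty$. \qed

Clocks tell us what the phase is. Reading them spoils them, but one reading can be used as often as we like.

\begin{lemma}\label{clocks}
$W_F(U)\geq 0$ for every unitary $U$ on every assembly $A$.
\end{lemma}
\pf Again we may assume $d\geq 1$. Let $C$ consist of $2n$ clocks of each kind. In the state $\rho_C[-\theta]$ the clocks are independent, and on one of the $j$th kind $\sigma_x$ and $\sigma_y$ have averages $\frac12\cos\theta_j$ and $-\frac12\sin\theta_j$. Measure $\sigma_x$ on half the clocks of each kind and $\sigma_y$ on the other half, and estimate $\theta$ from the sample means. This defines a projective measurement $(\Pi_\varphi)$ with finitely many outcomes $\varphi\in\TT^d$. By the law of large numbers, for each $\theta$ the distribution
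\[p_n(\varphi|\theta)=\tr\big(\Pi_\varphi\,\rho_C[-\theta]\big)=\tr\big(\Pi_\varphi[\theta]\,\rho_C\big)\]
converges weakly to the point mass at $\theta$.

On $A^{\otimes m}\otimes C$ consider the unitary $Y=\sum_\varphi U[-\varphi]^{\otimes m}\otimes\Pi_\varphi$. Then
\[Y[\theta]=\sum_\varphi U[\theta-\varphi]^{\otimes m}\otimes\Pi_\varphi[\theta].\]
Its effect on each copy of $A$ is to apply $U[\theta-\varphi]$ with probability $p_n(\varphi|\theta)$. By Lemma~\ref{batteries},
\[0\leq m\int\sum_\varphi p_n(\varphi|\theta)\,W_F(U[\theta-\varphi])\,d\theta+2\|F_C\|.\]
Letting $m\rightarrow\infty$ shows that the integral is nonnegative. As $n\rightarrow\infty$ it tends to $W_F(U)$, by dominated convergence. \qed

We can now determine $G$, using the complete passivity argument of \cite{pw,lenard}. The sign $\doteq$ means equality up to an additive scalar.

\begin{proposition}\label{rigid}
Assume {\rm(\ref{hyp})}, and that $G_a$ is scalar for every bath. Define $c$ by
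\[c\log 2=\langle 1|G_{\rm coin}|1\rangle-\langle 0|G_{\rm coin}|0\rangle.\]
Then $c\geq 0$, and for every part $a$:
\begin{enumerate}
\item[\rm(i)] If $\rho_a$ is faithful, then $G_a\doteq c(\log\gamma_a-\log\rho_a)$.
\item[\rm(ii)] If $\rho_a$ is not faithful, then $c=0$ and $G_a\doteq Z$ for some $Z\geq 0$ with $Z\rho_a=0$.
\end{enumerate}
\end{proposition}
\pf Flipping one coin in (\ref{hyp}) gives $c\geq 0$. By Lemma~\ref{clocks}, for self-adjoint $X$ on a single part $a$, the function $t\mapsto W_F(e^{itX})$ has a minimum at zero. Differentiating shows that $F_a$ commutes with $\rho_a$. Choose a common eigenbasis, with eigenvalues $f_s$ for $F_a$ and $x_s$ for $\rho_a$.

Suppose that $x_s^m>2^kx_t^m$, where $m\geq 1$ and $k\in\ZZ$. Take $m$ copies of $a$ and $|k|$ coins. Let $u$ be the basis vector with all copies of $a$ at $s$, and with all coins at $1$ if $k\geq 0$ and at $0$ otherwise. Let $v$ have all copies of $a$ at $t$ and all coins reversed. Then $u$ is more probable than $v$. The value of $W_F$ on the unitary which exchanges $u$ and $v$ is the difference of their probabilities times $m(f_t-f_s)-kc\log 2$. Hence
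\[x_s^m>2^kx_t^m\ \ \Rightarrow\ \ f_t-f_s\geq\frac{k}{m}\,c\log 2.\]
If $x_s,x_t>0$, this gives $f_t-f_s\geq c\log(x_s/x_t)$, and exchanging $s$ and $t$ gives equality. So $F_a\doteq-c\log\rho_a$ when $\rho_a$ is faithful. If $x_s>0=x_t$, every $k$ is allowed, so $c=0$ and $f_t\geq f_s$. Thus when $\rho_a$ is not faithful, $F_a$ is constant on its support and at least that constant on its kernel.

For the $j$th bath we now have
\[-\kappa_j|1\rangle\langle 1|\doteq F_a\doteq-c\log\gamma_a\doteq c\,\omega_j|1\rangle\langle 1|,\]
so $\kappa_j=-c\,\omega_j$. Therefore $G_a\doteq F_a+c\log\gamma_a$ for every part, and (i) and (ii) follow. \qed

\section{From the rules to the maximum entropy state}

\begin{theorem}\label{main}
Let $N$ assign a state $N(K,\gamma)\in K$ to every problem with a faithful prior, and satisfy symmetry, vacuity, obstinacy and independence. Then $N(K,\gamma)=M(K,\gamma)$ whenever $P_K$ commutes with $\gamma$. In particular, this holds whenever $K$ contains a faithful state.
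\end{theorem}
\pf Let $\rho=N(K,\gamma)$. Form the kit with $\HH_0=P_K\HH$, with $\rho_0=\rho$, and with $\gamma_0$ the normalized restriction of $\gamma$. Attach a problem to each part: $(K,\gamma)$ to the system, $(\Omega,\gamma_a)$ to a bath, and $(\{\rho_a\},\gamma_a)$ to each of the others. In every case $N$ selects $\rho_a$; for a bath this is vacuity. Call the descriptions $K_a$, and let $V_a$ be the real span of $K_a-K_a$. Any state in $\rho_a+V_a$ belongs to $K_a$.

We work in the finite dimensional real space of families $(v_a)$, where $v_a$ is a traceless self-adjoint operator on part $a$. It has the subspace $V=\bigoplus_aV_a$. For a conservative reflection $R$ on an assembly $A$, let $v(R)_a$ be the sum of the marginals of $R\rho_AR-\rho_A$ on all factors of kind $a$. Let $\Gamma$ be the convex hull of the vectors $v(R)$ for which $R\rho_AR\neq\rho_A$. It is nonempty, since we can flip a coin. We claim that
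\[\Gamma\cap V=\emptyset.\]

Suppose instead that $\sum_{k=1}^rp_kv(R_k)=v\in V$, where the $p_k>0$ sum to one and each $R_k$ changes the state of its assembly. By adding idle factors, we may assume that all the $R_k$ act on one assembly $A$, which has $m_a\geq 1$ factors of kind $a$. Replace each $R_k$ by its conjugates under all permutations of factors of the same kind, dividing its weight equally among them. This does not change $v$, and afterwards
\[\rho'=\sum_kp_kR_k\rho_AR_k\]
has marginal $\rho_a+v_a/m_a$ on every factor of kind $a$. This marginal is a state in $\rho_a+V_a$, so it lies in $K_a$.

Now enlarge each copy of $\HH_0$ in $A$ to $\HH$, with prior $\gamma$, and extend the $R_k$ by the identity on the orthogonal complement of the original space. Because $P_K$ commutes with $\gamma$, they commute with the product $\widehat\gamma$ of the priors. Let $\widehat K$ be the $*$-product of the descriptions of the factors, so that $\rho'\in\widehat K$. Add a register $\CC^r$ with the uniform prior $\delta$ and the description $\{p\}$, where $p=\diag(p_1,\ldots,p_r)$. By independence,
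\[N(\widehat K*\{p\},\widehat\gamma\otimes\delta)=\rho_A\otimes p=:\xi.\]
The reflection $R=\sum_kR_k\otimes|k\rangle\langle k|$ commutes with $\widehat\gamma\otimes\delta$, and $R\xi R\neq\xi$. The marginals of $R\xi R$ are $\rho'$ and $p$, so it too lies in $\widehat K*\{p\}$. Let $L$ be the set of all states on the line through $\xi$ and $R\xi R$. It is a description contained in $\widehat K*\{p\}$, so obstinacy gives $N(L,\widehat\gamma\otimes\delta)=\xi$. But $RLR=L$, so symmetry gives $R\xi R=\xi$. This contradiction proves the claim.

Separating the convex set $\Gamma$ from the subspace $V$, we obtain traceless self-adjoint operators $G_a$, not all zero, such that the functional $(v_a)\mapsto\sum_a\tr G_av_a$ vanishes on $V$ and is nonnegative on $\Gamma$. Its value at $v(R)$ is $W_G(R)$, and $W_G(R)=0$ if $R$ fixes $\rho_A$. So (\ref{hyp}) holds. For a bath, $V_a$ contains all traceless self-adjoint operators, so $G_a=0$. Proposition~\ref{rigid} applies.

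Suppose $c=0$. Then $G_a=0$ for $a\neq 0$, and $G_0\doteq Z$ with $Z\geq 0$ and $Z\rho=0$. Choose $\tau\in K$ which is faithful on $\HH_0$. Then $\tr Z\tau=\tr G_0(\tau-\rho)=0$, so $Z=0$. Hence all the $G_a$ vanish, a contradiction.

Thus $c>0$, the state $\rho$ is faithful on $\HH_0$, and $\log\rho-\log\gamma_0$ is orthogonal to $V_0$. On $\HH_0$ we have $\log\gamma_0\doteq\log\gamma$. So for every $\tau\in K$,
\[D(\tau\|\gamma)=D(\tau\|\rho)+\tr\tau(\log\rho-\log\gamma)=D(\tau\|\rho)+D(\rho\|\gamma),\]
which proves $\rho=M(K,\gamma)$. \qed

This contains a quantum Shore--Johnson theorem. Take any unitarily invariant function of $(\rho,\gamma)$ which, for faithful $\gamma$, has a unique minimizer on each description and is least at $\rho=\gamma$. If minimizing it respects independence, then on descriptions containing a faithful state it gives the same answers as $D$.

We can also do without priors altogether.

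\begin{theorem}\label{maxent}
Let $N$ assign a state $N(K)\in K$ to every description. Then $N$ satisfies symmetry, obstinacy and independence, read with all priors uniform, iff $N(K)$ is the state of maximum von Neumann entropy in $K$ for every $K$.
\end{theorem}
\pf The maximum entropy state has these properties by Lemma~\ref{sound}. Conversely, a uniform prior commutes with every $P_K$, and its kit consists of the system and the coin. The proof of Theorem~\ref{main} then uses only uniform priors and makes no use of vacuity. \qed

The structural rules settle all the problems which remain.

\begin{theorem}\label{logic}
A method $N$ obeys identity, cut, symmetry and weakening iff $N(K,\gamma)=M(K,\gamma)$ for every problem $(K,\gamma)$.
\end{theorem}
\pf By Lemma~\ref{sound}, $M$ obeys the rules, and Theorem~\ref{main} applies to any $N$ which does.

First let $\gamma$ be faithful and $K$ arbitrary. The set $K'$ of states commuting with $P_K$ is a description which contains both $K$ and the uniform state. By Theorem~\ref{main}, $N(K',\gamma)=M(K',\gamma)=:\gamma'$. This state commutes with $P_K$, and it is faithful by Lemma~\ref{pyth}. Using cut for $N$, then Theorem~\ref{main}, then cut for $M$,
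\[N(K,\gamma)=N(K,\gamma')=M(K,\gamma')=M(K,\gamma).\]

Now let $\gamma$ be arbitrary, with support projection $P$. Let $S=\{\tau:\tr\tau P=1\}$ and let $\widetilde\gamma$ be the faithful state proportional to $\gamma+1-P$. Then $N(S,\widetilde\gamma)=M(S,\widetilde\gamma)=\gamma$. Since $N(K,\gamma)\in K\cap S$, obstinacy and cut give
\[N(K,\gamma)=N(K\cap S,\gamma)=N(K\cap S,\widetilde\gamma).\]
The same equations hold for $M$, and $N$ and $M$ agree on the last problem because its prior is faithful. \qed

\section{A loophole}

The condition on $P_K$ in Theorem~\ref{main} looks like a defect in the proof, but it cannot be dropped. Suppose we learn that an event $P$ is certain, so that $K=\{\tau:\tr\tau P=1\}$. For faithful $\gamma$, the state $M(K,\gamma)$ is proportional to $\exp(P(\log\gamma)P)$, computed on the range of $P$. L\"uders conditioning gives $P\gamma P/\tr P\gamma$ instead.

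\begin{proposition}\label{luders}
For real $s\neq 0$ and faithful $\gamma$, let $\gamma_{P,s}$ be the state proportional to $(P\gamma^sP)^{1/s}$, computed on the range of $P$, and put
\[N_s(K,\gamma)=M(K,\gamma_{P_K,s}).\]
Each $N_s$ satisfies symmetry, vacuity, obstinacy and independence. The $N_s$ differ from $M$ and from each other, and $N_1$ extends L\"uders conditioning.
\end{proposition}
\pf Symmetry and vacuity are clear. By Lemma~\ref{pyth}, $N_s(K,\gamma)$ has support $P_K$. If it lies in $L\subseteq K$, then $P_L=P_K$, so obstinacy is inherited from $M$. Independence is inherited too, since $P_{K*L}=P_K\otimes P_L$ and
\[(\gamma\otimes\delta)_{P\otimes P',s}=\gamma_{P,s}\otimes\delta_{P',s}.\]
For $K=\{\tau:\tr\tau P=1\}$ we have $N_s(K,\gamma)=\gamma_{P,s}$, which for $s=1$ is L\"uders conditioning. Take $\gamma\propto 1\oplus e^{\sigma_x}$ on $\CC^3$ and $P=\diag(1,1,0)$. Then
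\[M(K,\gamma)\propto\diag(1,1,0)\qquad\mbox{and}\qquad N_s(K,\gamma)\propto\diag(1,(\cosh s)^{1/s},0).\]
The function $(\cosh s)^{1/s}$ is strictly increasing and is never $1$ for $s\neq 0$. \qed

So the weaker axioms can leave a choice only when the data make us certain of an event which does not commute with the prior. The structural rules remove this choice, and they rule out L\"uders conditioning as a way of updating on such data.

\section{The uniqueness of relative entropy}

Proposition~\ref{rigid} also determines the function $D$ itself. This time the operators $G_a$ come from subgradients.

\begin{theorem}\label{function}
Let $\Phi(\rho,\gamma)$ be a real number defined for all pairs of faithful states on a common space, in every finite dimension. Suppose that
\begin{enumerate}
\item[\rm(i)] $\Phi(U\rho U^*,U\gamma U^*)=\Phi(\rho,\gamma)$ for every unitary $U$,
\item[\rm(ii)] $\Phi(\rho,\gamma)\geq\Phi(\gamma,\gamma)=0$,
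\item[\rm(iii)] $\Phi(\xi,\gamma\otimes\delta)\geq\Phi(\xi_1,\gamma)+\Phi(\xi_2,\delta)$ when $\xi$ has marginals $\xi_1,\xi_2$, with equality if $\xi=\xi_1\otimes\xi_2$.
\end{enumerate}
Then $\Phi=cD$ for a constant $c\geq 0$.
\end{theorem}
\pf First, $\Phi(\cdot,\gamma)$ is convex. For $0<t<1$, take the state $\rho\otimes\tau\otimes\diag(1-t,t)$ with prior $\gamma\otimes\gamma\otimes\diag(1/2,1/2)$, and swap the first two factors conditionally on the third. This preserves the prior and the third marginal, so (i) and (iii) give
\[\Phi((1-t)\rho+t\tau,\gamma)+\Phi(t\rho+(1-t)\tau,\gamma)\leq\Phi(\rho,\gamma)+\Phi(\tau,\gamma).\]
Thus $\Phi(\cdot,\gamma)$ is midpoint convex, and by (ii) it is bounded above on every segment. A midpoint convex function on an interval which is bounded above is convex. It follows that $\Phi(\cdot,\gamma)$ has a subgradient at every faithful state.

Fix, once and for all, a subgradient $-G_{\rm coin}$ at the state of the coin, with the uniform prior. This fixes the number $c$ of Proposition~\ref{rigid}. Given faithful $\rho_0$ and $\gamma_0$, form their kit, and for each remaining part let $-G_a$ be a subgradient of $\Phi(\cdot,\gamma_a)$ at $\rho_a$. By (ii) we may take $G_a=0$ for the baths.

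Let $R$ be a conservative reflection on an assembly $A$. Suppose the $i$th factor has kind $a_i$, and let $\rho_i'$ be the marginal of $R\rho_AR$ on it. By (i) and (iii),
\[\sum_i\Phi(\rho_i',\gamma_{a_i})\leq\Phi(R\rho_AR,\gamma_A)=\Phi(\rho_A,\gamma_A)=\sum_i\Phi(\rho_{a_i},\gamma_{a_i}).\]
The subgradient inequalities now give $W_G(R)\geq 0$. By Proposition~\ref{rigid}, $c\geq 0$ and $c(\log\rho_0-\log\gamma_0)$ is a subgradient of $\Phi(\cdot,\gamma_0)$ at $\rho_0$. This is the gradient of $cD(\cdot\|\gamma_0)$, and $\rho_0$ was arbitrary. Integrating along segments starting from $\gamma_0$ gives $\Phi=cD$. \qed

Data processing and additivity imply (i) and (ii), so this recovers the theorem of~\cite{wge}, where continuity in $\rho$ extends the conclusion to all $\rho$. Some further assumption is needed for that extension: if $P_\rho$ is the support projection of $\rho$, then $D(\rho\|\gamma)-\log\tr P_\rho\gamma$ also satisfies (i)--(iii).

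\section{Etc.}

As far as we know, what is new here is Proposition~\ref{rigid}, the four theorems derived from it, and the observation in Proposition~\ref{luders}. Several of the ingredients are not new. The axioms adapt those of \cite{sj,pv,csiszar}. That complete passivity forces a Gibbs state is due to Pusz and Woronowicz~\cite{pw} and Lenard~\cite{lenard}; see \cite{yh} for noncommuting charges and \cite{mks} for passivity under a symmetry of the Hamiltonian. Simulating a unitary with an energy ladder and a phase reference is standard~\cite{brs}, and the idea of using one reference repeatedly is \AA berg's~\cite{aberg}. Takagi and Shiraishi~\cite{ts} showed that catalysts which need only be returned marginally overcome the restrictions on coherence. Their later work~\cite{st} on approximate catalytic conversion by thermal operations is related to Theorem~\ref{function}, though we do not use it.

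We leave three questions open.
\begin{enumerate}
\item[(i)] The proof of Theorem~\ref{main} refutes each wrong answer with one reflection on one finite assembly, but gives no bound on its size. How large must the assembly be to refute a state at distance $\varepsilon$ from the right one?
\item[(ii)] Which ways of conditioning on an event are compatible with the axioms of Theorem~\ref{main}? We do not claim that the $N_s$ and $M$ exhaust them.
\item[(iii)] The kit is finite because the prior has finitely many eigenvalues. Do the structural rules still force relative entropy in infinite dimensions?
\end{enumerate}

\end{document}
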